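# Regression functions defined by a constraint on the copula of error and covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=m(X)+\varepsilon$, the condition $\mathrm{med}(\varepsilon|X)=0$ splits into a condition on the marginal distribution $F_\varepsilon$ and a condition on the copula of $(\varepsilon,X)$. The condition $E(\varepsilon|X)=0$ does not. We determine all notions of regression that split in this way and whose defining condition is preserved when information on the covariate is discarded. We work with a continuous covariate and with conditional distribution functions that are continuous and strictly increasing on the real line. The answer is the family of rank regressions, defined by $E[\phi(F_\varepsilon(\varepsilon))|X]=0$ for a nondecreasing, nonconstant, integrable score $\phi$ with integral zero. No linearity, monotonicity or continuity of the constraint is assumed.

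Each of these regression functions exists, is unique up to a constant, and can be estimated consistently without moment or smoothness conditions. Quantiles are the only members that are unaffected by selection on the covariate. The location-scale model behaves differently: under an integrability condition, no pair of continuously differentiable scores identifies location and scale for all distributions.

**Keywords:** Characterization; Copulas; Identifiability; Location-scale model; Median regression; Rank regression.

**MSC2020 Classification:** Primary: 62G08, Secondary: 62H05, 62E10, 62G20

**Running head:** Copula constraints in regression

## 1 Introduction

Let $X$ be a continuous covariate and write
$$Y=m(X)+\varepsilon. \tag{1.1}$$
This becomes a regression model once the law of $(\varepsilon,X)$ is subjected to a constraint that identifies $m$. We ask which constraints can be expressed through the copula of $(\varepsilon,X)$, that is, through the joint law of $U=F_\varepsilon(\varepsilon)$ and $V=F_X(X)$.

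The question is prompted by Braekers and Van Keilegom (2009). They take this copula from a parametric family and leave $m$, $F_\varepsilon$ and $F_X$ unspecified. Their $m$ is the conditional median, because $\mathrm{med}(\varepsilon|X)=0$ amounts to
$$\mathrm{med}(\varepsilon)=0\qquad\text{and}\qquad \mathrm{med}(U|V)=1/2, \tag{1.2}$$
so that the marginal and the copula can be modeled separately. They observe that the conditional mean has no such decomposition. This leaves open which other regression functions do.

We give the answer under one further requirement, which the mean and the median both meet: an error for the covariate $X$ should remain an error for any less informative covariate. On the set of laws with continuous and strictly increasing conditional distribution functions, the possible constraints on the copula are exactly
$$E[\phi(U)|V]=0, \tag{1.3}$$
with $\phi$ nondecreasing, nonconstant and integrable with integral zero. The linear form of (1.3) and the monotonicity of $\phi$ are conclusions. The median is thus one member of an infinite-dimensional family, which also contains the constraint $E(U|V)=1/2$.

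Two further results give quantiles a special place. They are the only members of the family that do not depend on how the covariate is sampled. Moreover, when (1.1) is enlarged by a scale function, two quantile constraints identify the model, whereas two smooth score constraints always fail for some law.

Scores of residual ranks have been used in linear models since Jurečková (1971) and Jaeckel (1972). Composite quantile regression (Zou and Yuan (2008)) minimizes the same type of criterion, and Tu et al. (2026) study general scores and their population target for linear predictors. In this literature the rank criterion is the starting point, whereas here it is derived from identifiability.

The closest characterizations are those of Chambers (2009) and Fadina, Liu and Wang (2023), who obtain quantiles as the functionals of a single distribution that commute with increasing transformations. We do not require $m(x)$ to be a functional of the conditional distribution at $x$, nor to commute with nonlinear transformations, and this is why new solutions appear. Young (1975) derives scoring rules for elections from a condition on merging electorates, which is similar in spirit to our result. Masten and Poirier (2022) describe the dependence allowed by quantile and by mean independence, taking these two constraints as given. Fey and Clarke (2012) and Brunner et al. (2018) show that rank comparisons of groups can be inconsistent across subsets of groups or depend on the group sizes. Theorem 3.3 below identifies the scores for which regression is free of this effect. To our knowledge, the characterization (1.3) and the location-scale result are new.

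Section 2 defines the regression functions and an estimator. The results are stated in Section 3 and illustrated in Section 4. All proofs are collected in the Appendix.

## 2 The proposed regression functions

Let $\mathcal F$ be the set of continuous and strictly increasing distribution functions on $\mathbb R$. Let $\mathcal P$ be the set of laws of $(X,Y)$ for which $F_X$ is continuous and $F(\cdot|x)=P(Y\le\cdot\,|X=x)$ belongs to $\mathcal F$ for almost every $x$. For a law in $\mathcal P$ and a measurable $m$, the law of $(X,Y-m(X))$ is again in $\mathcal P$. We write $\mathcal K$ for the set of copulas of $(\varepsilon,X)$ that arise in this way. These are the copulas $\mathcal C$ for which $\mathcal C^2(u,v)=P(U\le u|V=v)$ is an increasing homeomorphism of $[0,1]$ in $u$, for almost every $v$.

A *score* is a nondecreasing, nonconstant, integrable function $\phi$ on $(0,1)$ with $\int_0^1\phi=0$. Scores that agree almost everywhere are identified. Put
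$$\mathcal A_\phi=\{\mathcal C\in\mathcal K:\ E[\phi(U)|V]=0\text{ when }(U,V)\sim\mathcal C\}.$$
The quantile score $\phi_\tau(u)=I(u>\tau)-(1-\tau)$ gives the constraint $\mathcal C^2(\tau,v)=\tau$, which is the second part of (1.2) when $\tau=1/2$. Other examples are the Wilcoxon score $u-1/2$ and the normal score $\Phi^{-1}(u)$. We call $m_\phi$ a *$\phi$-regression function* if $\varepsilon=Y-m_\phi(X)$ satisfies
$$\mathrm{med}(\varepsilon)=0\qquad\text{and}\qquad E[\phi(U)|V]=0. \tag{2.1}$$

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Divide the sample into $N=N_n$ blocks of consecutive values of the covariate, with sizes differing by at most one. Among functions that are constant on blocks, let $\hat m$ be a measurably chosen minimizer of Jaeckel's dispersion
$$\sum_{i=1}^n a_i\hat\varepsilon_{(i)},\qquad a_i=n\int_{(i-1)/n}^{i/n}\phi(u)\,du, \tag{2.2}$$
where $\hat\varepsilon_{(1)}\le\dots\le\hat\varepsilon_{(n)}$ are the ordered residuals $\hat\varepsilon_i=Y_i-\hat m(X_i)$. The criterion is nonnegative, convex and piecewise linear, so the minimum is attained. It does not change when a constant is added to $\hat m$, and we choose this constant so that zero is a median of the residuals.

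**Remark 2.1.** For every score, (2.1) places no joint restriction on $F_\varepsilon$ and $\mathcal C$, and
$$F(y|x)=\mathcal C^2\big(F_\varepsilon(y-m_\phi(x)),F_X(x)\big).$$
The modeling strategy of Braekers and Van Keilegom (2009) can therefore be applied with any parametric family inside any class $\mathcal A_\phi$.

**Remark 2.2.** If $E|\varepsilon|<\infty$, then $E(\varepsilon|X)=0$ holds if and only if $E\varepsilon=0$ and the copula lies in $\mathcal A_\phi$ for $\phi=F_\varepsilon^{-1}$. Mean regression thus also uses a score, but one that changes with the marginal.

## 3 Main results

We consider the following conditions on an arbitrary set of copulas $\mathcal A\subset\mathcal K$.

(A1) For every law in $\mathcal P$ there is a measurable $m$ such that the copula of $(Y-m(X),X)$ is in $\mathcal A$. Any two such functions differ almost everywhere by a constant.

(A2) If the copula of $(\varepsilon,X)$ is in $\mathcal A$, and $X'$ is a continuous random variable that is conditionally independent of $\varepsilon$ given $X$, then the copula of $(\varepsilon,X')$ is in $\mathcal A$.

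(A3) If the copula of $(\varepsilon,X)$ is in $\mathcal A$ and $P(X\in B)>0$, then the copula of $(\varepsilon,X)$ given $X\in B$ is in $\mathcal A$.

Condition (A1) says that $\mathcal A$ defines a regression function. Condition (A2) says that the error remains an error when the covariate is recoded, grouped or observed with noise. Condition (A3) says that the regression function is the same, up to a constant, in every subpopulation selected through the covariate.

**Theorem 3.1** *Let $\phi$ be a score. Every law in $\mathcal P$ has a $\phi$-regression function, which is unique almost everywhere. If $N\to\infty$ and $N/n\to0$, then*
$$n^{-1}\sum_{i=1}^n\min\{1,|\hat m(X_i)-m_\phi(X_i)|\}\xrightarrow{P}0$$
*and*
$$\sup_{x,y}\Big|n^{-1}\sum_{i=1}^nI(\hat\varepsilon_i\le y,X_i\le x)-P(\varepsilon\le y,X\le x)\Big|\xrightarrow{P}0 .$$

The next theorem is our main result.

**Theorem 3.2** *A set $\mathcal A\subset\mathcal K$ satisfies (A1) and (A2) if and only if $\mathcal A=\mathcal A_\phi$ for some score $\phi$. The score is unique up to a positive factor.*

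**Theorem 3.3** *A set $\mathcal A\subset\mathcal K$ satisfies (A1)–(A3) if and only if $\mathcal A=\mathcal A_{\phi_\tau}$ for some $0<\tau<1$. If $\mathcal A$ is also invariant under $\varepsilon\mapsto-\varepsilon$, then $\tau=1/2$.*

We finally turn to the location-scale model $Y=m(X)+\sigma(X)\varepsilon$ with $\sigma>0$, studied for independent errors by Akritas and Van Keilegom (2001). Two constraints are now needed. The pair $(\phi_{1/2},\phi_{3/4})$ makes two conditional quantiles of $\varepsilon$ constant, and so determines $\varepsilon$ up to an affine map for every law in $\mathcal P$. Theorem 3.1 suggests that a smooth location score and a smooth scale score should work equally well. This is never the case.

**Theorem 3.4** *Let $\phi=(\phi_1,\phi_2)^\top$, where $\phi_1$ and $\phi_2$ are linearly independent, continuously differentiable functions on $(0,1)$, not necessarily monotone. Assume that $\int_0^1u(1-u)\|\phi'(u)\|\,du<\infty$ and $\int_0^1\phi=0$. Then some law in $\mathcal P$, with at most four distinct conditional distributions, has two representations*
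$$Y=m(X)+\sigma(X)\varepsilon=\tilde m(X)+\tilde\sigma(X)\tilde\varepsilon,\qquad \sigma,\tilde\sigma>0,$$
*in which both errors satisfy $E[\phi(U)|V]=0$, while $\tilde\varepsilon$ is not an affine function of $\varepsilon$.*

**Remark 3.1.** Condition (A1) covers every decomposition of the type (1.2). Suppose that a model is specified by $\mathcal C\in\mathcal A$ and $F_\varepsilon\in\mathcal F_0$ for some $\mathcal F_0\subset\mathcal F$, that every law in $\mathcal P$ has exactly one representation (1.1) in this model, and that (A2) holds. If $X$ is uniform and independent of $Y$, then (A2) shows that $m$ is invariant under all rotations of $[0,1)$, and hence constant. So $\mathcal F_0$ contains a translate of every member of $\mathcal F$, and (A1) follows.

**Remark 3.2.** Theorem 3.2 uses (A1) on all of $\mathcal P$, and we make no claim for smaller sets of laws. Theorem 3.1 gives no rate of convergence. Theorem 3.4 excludes smooth pairs of scores, but does not classify all copula constraints for the location-scale model.

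## 4 Examples

In the first copula construction of Braekers and Van Keilegom (2009), the law of $U$ given $V$ is symmetric about $1/2$. With an underlying Frank or Plackett copula, this construction lies in $\mathcal A_\phi$ for every score with $\phi(1-u)=-\phi(u)$. All these scores then define the same regression function.

For an example outside the median class, let $A(u)=u(1-u)\{u(1-u)-1/5\}$ and
$$\mathcal C_\theta(u,v)=uv+\theta A(u)\,v(1-v),\qquad|\theta|<5 .$$
Since $|A'|\le1/5$, these copulas belong to $\mathcal K$. Since $\int_0^1A=0$, they satisfy the Wilcoxon constraint $E(U|V)=1/2$. However, $A(1/2)=1/80$, so they violate (1.2) unless $\theta=0$. The regression function $m_\phi(x)$ is here the conditional quantile of level $1/2+\theta\{1-2F_X(x)\}/80$.

Condition (A2) cannot be dropped from Theorem 3.2. Let $\tau(v)$ be continuous and nonconstant, with values in $(0,1)$ and integral $1/2$. The class defined by $\mathcal C^2(1/2,v)=\tau(v)$ satisfies (A1), with $m(x)=F^{-1}(\tau(F_X(x))|x)$. It does not contain the independence copula, so it is not of the form $\mathcal A_\phi$.

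Theorem 3.4 applies to the Wilcoxon and Mood scores, $u-1/2$ and $(u-1/2)^2-1/12$. It also applies to the normal and Klotz scores, $\Phi^{-1}(u)$ and $\Phi^{-1}(u)^2-1$. Aligning four populations in location and scale by either pair can therefore have more than one solution, even when the distributions are known.

## Appendix: Proofs

Since $X=F_X^{-1}(V)$ almost surely, and the blocks depend only on the order of the $X_i$, we may take $X$ uniform on $[0,1]$. Write $\iota(u)=u$ and $e(u)=u(1-u)$. Let $\mathcal W$ be the set of functions $W$ on $[0,1]$ with $W(0)=0$ such that $W$ and $\iota-W$ are strictly increasing. Strict inequalities between such functions are understood on $(0,1)$.

For a Borel set $B$ with $p=P(X\in B)\in(0,1)$, define the *profile* of $B$ by $W(u)=P(U\le u,X\in B)$. If $G_1$ and $G_2$ are the distribution functions of $\varepsilon$ given $X\in B$ and given $X\notin B$, then
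$$W=p\,G_1\circ H^{-1}\in\mathcal W,\qquad H=pG_1+(1-p)G_2 .$$
Put $D_W=W(1)\iota-W$, and note that $|D_W|\le2e$. A nondecreasing function $\phi$ is integrable if and only if $\int e\,d\phi<\infty$. For a score, integration by parts gives
$$E[\phi(U)I(X\in B)]=\int D_W\,d\phi . \tag{A.1}$$

**Lemma A.1** *Let $W$ and $\tilde W$ be the profiles belonging to $(p,G_1,G_2)$ and $(p,\tilde G_1,\tilde G_2)$. If $\tilde G_1\le G_1$ and $\tilde G_2\ge G_2$, and one of these inequalities is strict everywhere, then $\tilde W<W$.*

**Proof.** Fix $u\in(0,1)$ and let $y=H^{-1}(u)$, $\tilde y=\tilde H^{-1}(u)$. We have $W(u)=pG_1(y)=u-(1-p)G_2(y)$, and likewise for $\tilde W$. Use the first expression if $\tilde y<y$ and the second if $\tilde y>y$. If $\tilde y=y$, use the one for which the assumed inequality is strict. ∎

### Proof of Theorem 3.1

*Step 1: uniqueness.* Suppose that $\varepsilon$ and $\varepsilon+d(X)$ both have a copula in $\mathcal A_\phi$, and that $d$ is not almost everywhere constant. Choose $a$ such that $B=\{d>a\}$ has probability in $(0,1)$. Passing from $\varepsilon$ to $\varepsilon+d(X)-a$ strictly lowers $G_1$ and does not lower $G_2$. By Lemma A.1 it strictly increases (A.1), which is impossible because both values are zero. So $d$ is constant, and the condition $\mathrm{med}(\varepsilon)=0$ fixes the constant.

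Existence and consistency will be proved together.

*Step 2: exact balance in the sample.* Near $\hat m$, the criterion (2.2) is the maximum of the affine functions $\sum_ia_{\pi(i)}(Y_i-m(X_i))$, where $\pi$ ranges over the rankings of the $\hat\varepsilon_i$ with ties broken in any way. Since zero is a subgradient at $\hat m$, there is a random such ranking $\pi$ for which $\sum_{i\in b}a_{\pi(i)}$ has mean zero in every block $b$.

Keep the data fixed. Draw $J$ uniformly from $\{1,\dots,n\}$ and $\xi$ uniformly from $(0,1)$, independently of each other and of $\pi$. Put
$$X_n^*=X_J,\quad Y_n^*=Y_J,\quad T_n=\hat m(X_J),\quad U_n=\{\pi(J)-\xi\}/n,$$
and write $P_n$, $E_n$ for this randomization. Then $U_n$ is uniform, $Y_n^*-T_n$ is a nondecreasing function of $U_n$, and
$$E_n[\phi(U_n)\,|\,\text{block of }J]=0. \tag{A.2}$$

For rational $y$, let
$$S_n(y)=n^{-1}\sum_b\Big|\sum_{i\in b}\{I(Y_i\le y)-F(y|X_i)\}\Big| .$$
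Conditioning on the $X_i$ gives $ES_n(y)\le(N/n)^{1/2}$. Hence every subsequence has a further subsequence along which, almost surely, all $S_n(y)$ tend to zero, the diameters of the blocks tend to zero uniformly, and $(X_n^*,Y_n^*)$ converges in law to $(X,Y)$.

We also use the following fact. For a given measurable function $h$, it holds almost surely that
$$(X_n^*,Z_n)\Rightarrow(X,Z)\quad\text{implies}\quad(X_n^*,h(X_n^*),Z_n)\Rightarrow(X,h(X),Z). \tag{A.3}$$
This follows by approximating $h$ in measure by a sequence of continuous functions and applying the strong law of large numbers to the approximation errors. Fix a realization of the data and a subsequence with all these properties, including (A.3) for $h=F(y|\cdot)$ and all rational $y$.

*Step 3: tightness of $T_n$.* The function $\Gamma(u)=\int_u^1\phi$ is continuous and positive on $(0,1)$. Given $0<\eta<1/2$, choose $\delta<\eta/2$ so small that the integral of $|\phi|$ over any set of measure at most $\delta$ is less than $\min_{[\eta/2,1-\eta/2]}\Gamma$. Choose $r$ with $P_n(|Y_n^*|\ge r)\le\delta/2$ for all $n$, and an integer $M\ge2/\delta$.

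Suppose that $P_n(T_n\le c)\ge\eta$ and $P_n(T_n>c+2Mr)\ge\eta$ for some $c$. One of the $M$ intervals $(a-r,a+r]$ that partition $(c,c+2Mr]$ contains $T_n$ with probability at most $\delta/2$. The events $\{T_n\le a\}$ and $\{Y_n^*-T_n\ge-a\}$ then differ with probability at most $\delta$. Up to a null set, the second event is $\{U_n>u\}$ for some $u\in[\eta/2,1-\eta/2]$. Therefore $E_n[\phi(U_n)I(T_n\le a)]>0$, contrary to (A.2).

It follows that $T_n$ minus its median is tight. Since $Y_n^*$ is tight and $Y_n^*-T_n$ has median zero, $T_n$ is tight.

*Step 4: the limit.* Let $(X,Y,T,U)$ be a weak limit point of $(X_n^*,Y_n^*,T_n,U_n)$. For bounded Lipschitz $g$, the variable $g(X_n^*,T_n)$ differs uniformly by $o(1)$ from a function of the block. By (A.2) and $S_n(y)\to0$,
$$E_n[\phi(U_n)g(X_n^*,T_n)]\to0,\qquad E_n\big[\{I(Y_n^*\le y)-F(y|X_n^*)\}g(X_n^*,T_n)\big]\to0 .$$
In the first relation we can pass to the limit because every $U_n$ is uniform and $\phi$ is an $L_1$-limit of bounded continuous functions. In the second we use (A.3) and the continuity of the law of $Y$. This yields
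$$E[\phi(U)|X,T]=0,\qquad P(Y\le y|X,T)=F(y|X).$$

In particular, $\varepsilon=Y-T$ has a distribution function $H\in\mathcal F$, and $H(0)=1/2$. Comonotonicity is preserved under weak limits, so $U=H(\varepsilon)$. Hence $t=T$ almost surely solves
$$\int\phi(H(y-t))\,F(dy|X)=0,$$
with an absolutely convergent integral. For $t<t'$ we have $\phi(H(y-t))\ge\phi(H(y-t'))$, with strict inequality on an interval of values of $y$. So the equation has at most one solution, and $T=m(X)$ for a measurable $m$. This $m$ satisfies (2.1), which proves existence.

By Step 1, every limit point has $T=m_\phi(X)$. We may now also require (A.3) for $h=m_\phi$. Then $T_n-m_\phi(X_n^*)\Rightarrow0$ and $(Y_n^*-T_n,X_n^*)\Rightarrow(\varepsilon,X)$ along the subsequence. The limit distribution is continuous, so the distribution functions converge uniformly. The subsequence criterion for convergence in probability completes the proof. ∎

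### Proof of Theorem 3.2

The class $\mathcal A_\phi$ satisfies (A1) by Theorem 3.1 and its Step 1. It satisfies (A2) by iterated expectations, since mixtures of members of $\mathcal F$ belong to $\mathcal F$. Conversely, let $\mathcal A$ satisfy (A1) and (A2).

*Step 1: grouped laws.* In a *grouped law*, $[0,1]$ is cut into finitely many intervals of lengths $p_i$, and the conditional distribution of the response is $G_i\in\mathcal F$ on the $i$th interval. We call it *centered* if its copula is in $\mathcal A$. We need two facts.

(G1) If the copula of $(\varepsilon,X)$ is in $\mathcal A$ and $B_1,\dots,B_k$ is a Borel partition into sets of positive probability, then the grouped law with $p_i=P(X\in B_i)$ and $G_i=P(\varepsilon\le\cdot\,|X\in B_i)$ is centered. To see this, apply (A2) with $X'$ drawn uniformly from the $i$th interval when $X\in B_i$. In particular, the groups of a centered law may be reordered and merged.

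(G2) Every grouped law can be centered by adding a constant to each group, and these constants are unique up to a common term. To see this, let $m$ be given by (A1), and let $S$ rotate each interval by an irrational fraction of its length. With $X'=S^{-1}(X)$, the pair $(X',Y)$ has the same law as $(X,Y)$. By (A2), $m\circ S$ is therefore also a solution in (A1), so $m\circ S=m+c$. Both $m\circ S$ and $m$ have the same distribution, so $c=0$. By ergodicity, $m$ is constant on each interval.

The copula of a law with two groups is determined by the profile $W$ of the first group, and every $W\in\mathcal W$ occurs. We call $W$ *neutral* if this copula is in $\mathcal A$.

*Step 2: no two neutral profiles with $W(1)=\tilde W(1)$ satisfy $\tilde W<W$.* Suppose they do. Let $p=W(1)$, fix $G_2\in\mathcal F$, and define
$$H=(\iota-W)^{-1}\circ\{(1-p)G_2\},\qquad pG_1=W\circ H=H-(1-p)G_2 .$$
Define $\tilde H$ and $\tilde G_1$ in the same way from $\tilde W$ and the same $G_2$. The laws $(G_1,G_2)$ and $(\tilde G_1,G_2)$ are centered, and $\tilde H<H$ gives $\tilde G_1<G_1$.

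The homeomorphism $g=\tilde G_1^{-1}\circ G_1$ carries the law $G_1$ to $\tilde G_1$ and satisfies $g(y)>y$ for all $y$. Abel's equation
$$h(g(y))=h(y)+1$$
is then solved by an increasing homeomorphism $h$ of $\mathbb R$. Indeed, map $[0,g(0)]$ linearly onto $[0,1]$ and extend by the equation. The iterates of this interval cover $\mathbb R$ because $g$ has no fixed point.

Apply $h$ to the response in both laws. Their copulas do not change, so both remain centered. Their second groups now coincide, and their first groups differ by a shift of size one. This contradicts (G2).

*Step 3: signs.* By (G2) and Lemma A.1, for each $W\in\mathcal W$ there is a neutral $W_0$ with $W_0(1)=W(1)$ and with $W<W_0$, $W=W_0$ or $W>W_0$. Put $s(W)=1$, $0$ or $-1$, respectively. By Step 2, the value does not depend on which such $W_0$ is used. It follows that

(a) $s(\iota-W)=-s(W)$, because $\iota-W_0$ is neutral by (G1);

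(b) $s(W)\ge s(\tilde W)$ if $W\le\tilde W$ and $W(1)=\tilde W(1)$.

Let $W_1,W_2,W_3\in\mathcal W$ have sum $\iota$. They are the profiles of the three groups with $p_i=W_i(1)$ and $G_i=W_i\circ\Phi/p_i$. Center this law by adding constants $t_1,t_2,t_3$.

If the constants are equal, all three profiles are neutral by (G1). Otherwise, let $t_i$ be a largest one and normalize it to zero. Group $i$ is then unchanged, while the distribution function of the other two groups, merged, increases everywhere. The new profile of group $i$ is neutral by (G1) and lies below $W_i$ by Lemma A.1. So $s(W_i)=-1$. In the same way, a smallest constant gives a group with sign $1$.

Thus either all three signs are zero, or both $1$ and $-1$ occur. Together with (a), this shows that
$$s(f+g)=s(f)\quad\text{whenever}\quad s(g)\in\{0,s(f)\}, \tag{A.4}$$
provided that $f$, $g$ and $f+g$ belong to $\mathcal W$.

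*Step 4: a linear functional.* Let $\mathcal L$ be the space of Lipschitz functions on $[0,1]$ that vanish at $0$, and let $\mathcal L_0$ be the subspace of those that also vanish at $1$.

By (A.4), $s(W/n)=s(W)$ for $W\in\mathcal W$ and every positive integer $n$. We can therefore extend $s$ to all strictly increasing $f\in\mathcal L$ by $s(f)=s(f/n)$ for large $n$, and (A.4) remains valid. By (a), $s(\iota)=s(\iota/2)=0$. So we can extend $s$ to all of $\mathcal L$ by $s(f)=s(f+n\iota)$ for large integers $n$. Then (A.4) holds on $\mathcal L$ and $s(0)=0$. This implies $s(-f)=-s(f)$, and $s(rf)=s(f)$ for positive rational $r$.

For $f\in\mathcal L_0$ we have $s(f)=s(\iota/2+f/n)$ for large $n$. Since $\iota/2$ is neutral, $f\le0$ implies $s(f)\ge0$, and $f<0$ on $(0,1)$ implies $s(f)=1$. In particular, $s(-e)=1$.

Following Hölder's classical argument for ordered groups, define
$$L(f)=\sup\{r\in\mathbb Q:\ s(f+re)\ge0\},\qquad f\in\mathcal L .$$
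By (A.4), $s(f+re)$ equals $1$ for rational $r<L(f)$ and $-1$ for rational $r>L(f)$. Hence $L(f+g)=L(f)+L(g)$ whenever both terms on the right are finite, and $L(f)=0$ whenever $s(f)=0$. For $f\in\mathcal L_0$ we have $|L(f)|\le\sup|f|/e<\infty$.

For $0<t<1$ there is a neutral $W_0$ with $W_0(1)=t$, by Step 3. Then $L(t\iota)=L(t\iota-W_0)\in[-2,2]$. It follows that $L$ is finite and additive on $\mathcal L$. The additive function $t\mapsto L(t\iota)$ is bounded on $(0,1)$ and vanishes at $1$, so it is identically zero.

Put $\Lambda(D)=L(-D)$ for $D\in\mathcal L_0$. This functional is additive and positive, with $\Lambda(e)=1$ and $|\Lambda(D)|\le\sup|D|/e$. It is therefore linear over $\mathbb R$. Since $L(W)=\Lambda(D_W)$, we have shown that
$$\Lambda(D_W)=0\quad\text{for every neutral }W. \tag{A.5}$$

*Step 5: $\Lambda$ is an integral.* By the Riesz representation theorem, there is a Radon measure $\nu$ on $(0,1)$ such that $\Lambda(D)=\int D\,d\nu$ whenever $D$ has compact support in $(0,1)$. Let $\chi_j\uparrow1$ be Lipschitz cutoff functions with compact support, equal to one on $[1/j,1-1/j]$. Positivity gives $\kappa=1-\int e\,d\nu\ge0$, and for $D\in\mathcal L_0$,
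$$\Lambda(D)-\int D\,d\nu=\lim_j\Lambda((1-\chi_j)D).$$
This remainder is at most $\kappa\sup|D|/e$ in absolute value. It equals $c\kappa$ if $D/e\to c$ at both endpoints. We show that $\kappa=0$.

Suppose that $\kappa>0$ and put $\eta=\kappa/4$. Consider two groups of equal size with
$$G_1=\Phi-2\eta\,e\circ\Phi,\qquad G_2=\Phi+2\eta\,e\circ\Phi .$$
Let $W_t$ be the profile of the first group after adding $t$ to it, and let $D_t=D_{W_t}$. Then $D_0=\eta e$. For $t\ge0$, Lemma A.1 gives $\Lambda(D_t)\ge\Lambda(D_0)=\eta>0$.

Now let $t<0$, so that $D_t\le D_0$. The tails of $G_1$ and $G_2$ are within constant factors of normal tails. The shifted first group therefore carries asymptotically all the mass of the left tail and none of the right tail. Hence $D_t/e\to-1/2$ at both endpoints, and
$$\Lambda(D_t)=\int D_t\,d\nu-\kappa/2\le\eta-\kappa/2<0 .$$
By (A.5), no shift centers this law, which contradicts (G2).

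So $\Lambda(D)=\int D\,d\nu$ on $\mathcal L_0$, and $\int e\,d\nu=1$. The function $\phi$ with $d\phi=\nu$ and $\int_0^1\phi=0$ is thus a score.

*Step 6: conclusion.* Let the copula of $(\varepsilon,X)$ be in $\mathcal A$. By (G1), the profile of every Borel set of probability in $(0,1)$ is neutral. By (A.5) and (A.1), $E[\phi(U)|X]=0$. Hence $\mathcal A\subset\mathcal A_\phi$.

Conversely, let the copula of $(\varepsilon,X)$ be in $\mathcal A_\phi$, with $F_\varepsilon\in\mathcal F$. By (A1), some $(\varepsilon-m(X),X)$ has its copula in $\mathcal A\subset\mathcal A_\phi$. By the uniqueness in Theorem 3.1, $m$ is constant. So the original copula is in $\mathcal A$.

Finally, for $D\in\mathcal L_0$ and large $n$, the profile $\iota/2-D/n$ is neutral for $\mathcal A_\phi$ exactly when $\int D\,d\phi=0$. Two scores that define the same class therefore give positive functionals with the same kernel, and are proportional. ∎

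### Proof of Theorem 3.3

Membership of $\mathcal A_{\phi_\tau}$ means that the conditional $\tau$-quantile of $\varepsilon$ is constant. This property is preserved under selection on $X$.

Conversely, by Theorem 3.2 let $\mathcal A=\mathcal A_\phi$, and put $\nu=d\phi$. Take $D_1,D_2\in C_c^\infty(0,1)$ with $|D_j'|<1$ and $\int D_j\,d\nu=0$. Consider four groups of equal size in which $U$ has the distribution functions
$$\iota+D_1,\quad\iota-D_1,\quad\iota+D_2,\quad\iota-D_2 .$$
By (A.1), this law is centered.

For $|t|<1/2$, select the fractions $1/2$, $1/2$, $1/2+t$ and $1/2-t$ of the four intervals. In the selected population $U$ has distribution function $H_t=\iota+tD_2$. In the first two groups, the new rank $H_t(U)$ has the distribution functions $(\iota\pm D_1)\circ H_t^{-1}$. Apply (A3) and (A.1) to these two groups and subtract. This gives
$$\int D_1\circ H_t^{-1}\,d\nu=0 .$$
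Differentiation at $t=0$ yields $\int D_1'D_2\,d\nu=0$.

By scaling, this holds for all $D_1,D_2\in C_c^\infty(0,1)$ with $\nu$-integral zero. Hence $D_1'$ is constant on the support of $\nu$ for every such $D_1$. Suppose that the support contains two points. Take a function in $C_c^\infty(0,1)$ with different slopes at these points. Subtract a multiple of a nonnegative bump that equals one near both points, so as to make the $\nu$-integral zero. This gives a contradiction.

So $\nu$ is concentrated at a single point $\tau$. The last assertion follows because $\varepsilon\mapsto-\varepsilon$ maps $\mathcal A_{\phi_\tau}$ onto $\mathcal A_{\phi_{1-\tau}}$. ∎

### Proof of Theorem 3.4

We construct one copula and two marginals for which the linearized constraints have determinants of opposite signs. A standard bifurcation argument based on the Brouwer degree then gives a second solution for some intermediate marginal. Note that (A.1) applies to each $\phi_j$, which is a difference of two integrable monotone functions.

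*Step 1: a determinant.* Number the six pairs in $\{1,2,3,4\}$ by $r=1,\dots,6$ in the order
$$12,\quad34,\quad23,\quad13,\quad24,\quad14 .$$
Let $l=(l_1,l_2,l_3)\in(\mathbb R^2)^3$ and $l_4=0$. We identify $l_i$ with the affine function $l_i(y)=l_{i1}+l_{i2}y$. For $w_1,\dots,w_6\in\mathbb R^2$, let $M(w)$ be the $6\times6$ matrix whose $r$th row represents $l\mapsto w_r^\top(l_i-l_j)$, where $ij$ is the $r$th pair.

The first three pairs form a spanning tree of $\{1,2,3,4\}$, and so do the last three. Hence $M(w)$ is invertible if $w_1=w_2=w_3$ and $w_4=w_5=w_6$ are two linearly independent vectors. Since $\phi_1'$ and $\phi_2'$ are linearly independent, there are two points at which the vectors $\phi'(u)$ are linearly independent. By continuity, there are disjoint open intervals $I_1<\dots<I_6$ such that
$$M_\phi=M(\phi'(u_1),\dots,\phi'(u_6))$$
is invertible for all choices of $u_r\in I_r$.

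For $z\in\mathbb R^6$, let $M_z$ be $M(w)$ with $w_r=(1,z_r)^\top$. Write $l_1$, $l_2$ and $l_3$ in terms of their slopes and their values at $z_6$, $z_5$ and $z_2$, respectively. This reduces $\det M_z$ to a determinant of order three. Up to a fixed sign, it equals
$$\Delta(z)=(z_6-z_1)(z_5-z_3)(z_4-z_2)-(z_5-z_1)(z_3-z_2)(z_6-z_4).$$
(The equation $\Delta=0$ is the classical involution condition on the projected vertices of a complete quadrilateral.) This polynomial takes both signs on increasing vectors:
$$\Delta(1,2,3,4,5,6)=12,\qquad\Delta(0,1,10,11,12,21)=-660. \tag{A.6}$$

*Step 2: the copula.* Choose a nonzero continuous function $b_r$ with compact support in $I_r$ that is orthogonal to $1$, $\phi_1$ and $\phi_2$. Normalize it and choose $u_r$ so that $b_r(u_r)=\max|b_r|=1$. For $0<\delta<1$, put
$$k_i=1+(1-\delta)\sum_{r=1}^6\epsilon_{ir}b_r,\qquad i=1,\dots,4,$$
where $\epsilon_{ir}=1$ if $i$ belongs to the $r$th pair, and $\epsilon_{ir}=-1$ otherwise. The $k_i$ are positive densities with $\sum_ik_i=4$ and $\int k_i\phi=0$.

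Take four groups of equal size, with $U$ having density $k_i$ and distribution function $K_i$ in group $i$. For any increasing homeomorphism $q:(0,1)\to\mathbb R$, the error $\varepsilon=q(U)$ satisfies $E[\phi(U)|V]=0$.

*Step 3: linearization.* For $\|l\|\le1/2$, replace $\varepsilon$ by $\varepsilon+l_i(\varepsilon)$ in group $i$. Let $U_l$ be the rank of the new error, and let $K_{i,l}$ be its distribution function in group $i$. Define $\Psi_q(l)\in\mathbb R^6$ by
$$\Psi_q(l)_i=E[\phi(U_l)\,|\,\text{group }i]=\int_0^1\{u-K_{i,l}(u)\}\phi'(u)\,du,\qquad i=1,2,3 .$$
Then $\Psi_q(0)=0$. If $\Psi_q(l)=0$, the constraint also holds in the fourth group, because $E\phi(U_l)=0$.

Suppose that $q$ is piecewise linear on an interval $[a,1-a]$ and equals the Cauchy quantile function outside it. Put $y=q(u)$, and let $y_l$ be the $u$-quantile of the new error. It lies between the smallest and the largest of the numbers $y+l_j(y)$. With Cauchy tails, this gives
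$$|K_{i,l}(u)-K_i(u)|\le C\|l\|\,e(u)$$
for small $\|l\|$ and a constant $C$ that does not depend on $u$. Except at the finitely many knots of $q$, the implicit function theorem gives $y_l=y+\frac14\sum_jk_j(u)l_j(y)+o(\|l\|)$. Hence
$$K_{i,l}(u)-K_i(u)=-\frac{k_i(u)}{4q'(u)}\sum_jk_j(u)\{l_i(y)-l_j(y)\}+o(\|l\|).$$
By dominated convergence, $\Psi_q$ is differentiable at zero, with derivative $J_q$ given by
$$(J_ql)_i=\frac14\sum_{j=1}^4\int_0^1k_i(u)k_j(u)\,(l_i-l_j)(q(u))\,\phi'(u)\,\frac{du}{q'(u)} .$$

*Step 4: two marginals.* Let $z$ be one of the two vectors in (A.6). Fix $a$ so small that $a<u_1$, $u_6<1-a$, and $[0,21]$ lies strictly between the Cauchy quantiles of levels $a$ and $1-a$. For small $\eta>0$, set
$$q(u)=z_r+\eta^2(u-u_r)\qquad\text{for }|u-u_r|\le\eta,$$
and interpolate linearly on the rest of $[a,1-a]$.

Outside the six short intervals, $(1+|q|)/q'\le Ce$ uniformly in $\eta$, so this region contributes $O(1)$ to $J_q$. Each short interval has mass $2/\eta$ under $du/q'(u)$. Moreover, for $i\ne j$ and $\delta\to0$, the product $k_i(u_r)k_j(u_r)$ tends to $4$ if $ij$ is the $r$th pair, and to $0$ otherwise. Therefore
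$$\lim_{\delta\to0}\lim_{\eta\to0}\eta J_q=2M_\phi^\top M_z .$$
Take $\delta$ small, and then $\eta$ small. By (A.6), we obtain one copula and two quantile functions $q_0$ and $q_1$ such that $\det J_{q_0}$ and $\det J_{q_1}$ are nonzero and of opposite signs.

*Step 5: conclusion.* Put $q_t=(1-t)q_0+tq_1$ for $0\le t\le1$. The functions $K_{i,l}$ depend continuously on $(t,l)$ and are Lipschitz in $u$ with constant $4$. By dominated convergence, $(t,l)\mapsto\Psi_{q_t}(l)$ is continuous.

Suppose that $\Psi_{q_t}(l)\ne0$ whenever $0<\|l\|\le1/2$ and $0\le t\le1$. Then the Brouwer degree of $\Psi_{q_t}$ on the ball $\|l\|<1/2$ does not depend on $t$. At $t=0$ and $t=1$ it equals the sign of $\det J_{q_t}$; see Deimling (1985, Chapter 1). This is a contradiction.

Hence $\Psi_{q_t}(l)=0$ for some $t$ and some $l\ne0$ with $\|l\|\le1/2$. Take $Y=\varepsilon=q_t(U)$, and let $\tilde\varepsilon=\varepsilon+l_i(\varepsilon)$ in group $i$. The slopes $1+l_{i2}$ are positive, so this gives two location-scale representations of $Y$, and both errors satisfy the constraint. The errors agree in the fourth group but not in all groups. So $\tilde\varepsilon$ is not an affine function of $\varepsilon$. ∎
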